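# Quantile regression with generated variables: Gaussian limits with no rate condition on the first step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhattacharya (2020) proved that quantile regression on generated variables is asymptotically normal when the first step estimates a fixed number of parameters at rate $\sqrt n$. We remove both restrictions. The first step error may contain any linear transformation of independent errors with bounded operator norm. Its effective dimension $k$ may be proportional to $n$, so it need not be consistent. Under smoothness conditions and a Lindeberg condition, the unmodified two-step estimator, centred at a nonrandom curve, converges at rate $\sqrt n$ to a Gaussian process in the quantile level. The classical covariance remains valid when $k=o(n)$. For least squares first steps, the classical centring remains valid when $k=o(\sqrt n)$. Neither threshold can be improved. We also obtain a uniform Bahadur expansion with remainder of order $(k/n)^{1/4-\eta}$ for every $\eta>0$, where the exponent $1/4$ is best possible.

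## 1 Introduction

The variables in a quantile regression are often produced by an earlier regression. A control variable is a reduced form residual, and an outcome purged of constant slopes or fixed effects depends on fitted coefficients. Bhattacharya (2020) gives a general theory for the resulting generated quantile regression (GQR) estimator; see also Chen, Galvao and Song (2021). Theorem 1 of Bhattacharya (2020) establishes asymptotic normality when the first step has fixed dimension and is asymptotically linear. Slower first steps, such as those of panel models, are left there as an open problem.

Existing results for larger first steps fall into four groups.

*General two-step theory.* Chen, Linton and Van Keilegom (2003) allow discontinuous scores, but need a first step rate $o(n^{-1/4})$ and control of entropy. Cattaneo, Jansson and Ma (2019) allow $k=O(\sqrt n)$ first step covariates with a differentiable score. Chen, Syrgkanis and Austern (2022) replace entropy by stability. They require that changing one observation move the score by $o(n^{-1/2})$ in $L^2$, which fails for an indicator even when the first step is a sample mean. Higher-order orthogonal moments (Bonhomme, Jochmans, Newey and Weidner, 2026) tolerate slower consistent first steps by changing the estimator.

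*Residual empirical processes.* Mammen (1996) and Chen and Lockhart (2001) let the number of regressors grow in regimes where the fit is consistent. Mammen showed that a bias dominates once $k^2/n\to\infty$. Limit theorems with $k$ proportional to $n$ are available for linear and polynomial statistics (Cattaneo, Jansson and Newey, 2018; Bai, Pan and Yin, 2018). For jointly Gaussian variables, indicators can be handled by Hermite expansions (Breuer and Major, 1983; Delattre and Roquain, 2016).

*Two-step panel estimators.* For the estimator of Canay (2011), with $N$ units and $T$ periods, Besstremyannaya and Golovan (2019) argue that the bias is negligible when $N/T\to0$. Chen and Huo (2021) arrive at $N^2/T\to0$, and smooth the objective in order to reach $N\asymp T$.

*Joint panel estimators.* Arellano, Higgins and Weidner (2026) and Chiang and Wu (2026) treat unsmoothed fixed effects quantile regression up to $N=o(T^3)$, with explicit bias corrections. Their estimator is different from ours, and their arguments use independence across units.

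This paper proves a functional central limit theorem for the GQR estimator with no condition on the dimension or rate of the first step. The objective is not smoothed and the sample is not split. The errors need not be Gaussian or identically distributed, and every generated variable may depend on every observation. To our knowledge the result is new even for sample quantiles of least squares residuals with proportionally many regressors. We also determine when the classical covariance and centring survive.

There is a price. We assume more smoothness than Bhattacharya (2020), and the large part of the first step must be linear in independent errors. When $k$ is not $o(\sqrt n)$, the centre of the estimator generally differs from the structural coefficient. This is a property of the estimator, as Proposition 4 shows.

Several tools are borrowed. Tightness is obtained from a divergence representation and Meyer's inequality, as Nourdin and Nualart (2020) do for partial sums of Gaussian functionals. The normal approximation follows the covariance and second-order Poincaré arguments of Chatterjee (2008, 2009). The passage from score to estimator uses convexity, as in Hjort and Pollard (1993).

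Section 2 describes the model and two examples. Section 3 states the results, and Section 4 applies them and shows that they are sharp. The remaining proofs are in the Appendices.

## 2 Quantile regression with many generated variables

For each $n$, let $W_1,\dots,W_n$ be independent. Their laws may depend on $i$ and $n$, so one may condition on a design. For $t\in\mathbb R^r$, let $Y_i(t)\in\mathbb R$ and $X_i(t)\in\mathbb R^d$ be functions of $W_i$, with $d$ and $r$ fixed. We wish to regress $Y_i(\theta_i)$ on $X_i(\theta_i)$, where $\theta_1,\dots,\theta_n\in\mathbb R^r$ are nonrandom and unknown. The quantile level $\tau$ ranges over a compact interval $\mathcal T\subset(0,1)$.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the $L^p$ norm. Constants $C$ may change from line to line but never depend on $i$ or $n$. The standard normal distribution function and density are $\Phi$ and $\phi$.

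**First step: Estimation of the $\theta_i$.** The estimates have the form
$$\hat\theta_i=\tilde\theta_i+\hat\vartheta,\qquad \tilde\theta_i=\theta_i+\sum_{j=1}^nP_{ij}\psi_j. \tag{2.1}$$
Here $\psi_j\in\mathbb R^r$ is a centred function of $W_j$, the matrix $P$ is nonrandom with $r\times r$ blocks $P_{ij}$, and $\hat\vartheta$ is an ordinary parametric estimation error. The *effective dimension* is
$$k=\sum_{i,j}|P_{ij}|^2.$$
For an orthogonal projection, $k$ is the rank. Ridge, series and kernel smoothers have the form (2.1), with $\theta_i$ the mean of the fitted value. The setting of Bhattacharya (2020) is $P=0$ with all $\theta_i$ equal.

**Second step: Estimation of the quantile coefficient.** With $\rho_\tau(x)=x(\tau-\mathbb I\{x<0\})$, the GQR estimator is any
$$\hat\beta(\tau)\in\arg\min_{b\in\mathbb R^d}\sum_{i=1}^n\rho_\tau\big(Y_i(\hat\theta_i)-X_i(\hat\theta_i)'b\big). \tag{2.2}$$

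### 2.1 Motivating examples

In both examples $Z_i\in\mathbb R^K$ is nonrandom and $\hat\vartheta=0$. The matrix $\Pi$ is the orthogonal projection, of rank $K$, onto the columns of the design $(Z_1,\dots,Z_n)'$.

#### 2.1.1 Many constant slopes

Let $Y_i=X_i'\beta(U_i)+Z_i'\gamma$, where $U_i$ is uniform and $X_i=(1,X_{1i}')'$ is nonrandom. The span of the design contains the constants, and the intercept of $\bar\beta=\mathbb E\beta(U_i)$ is normalised to zero. Estimate $\theta_i=Z_i'\gamma$ by least squares of $Y_i$ on $(X_{1i},Z_i)$, and put $Y_i(t)=Y_i-t$. If $\mathbf X$ has rows $X_{1i}'$, then (2.1) holds with
$$\psi_i=X_i'(\beta(U_i)-\bar\beta),\qquad P=\Pi-\Pi\mathbf X\{\mathbf X'(I-\Pi)\mathbf X\}^{-1}\mathbf X'(I-\Pi). \tag{2.3}$$
With unit dummies this is Canay's estimator. With $d=1$ it is the quantile function of the least squares residuals.

#### 2.1.2 A control variable with many instruments

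An endogenous variable satisfies $R_i=Z_i'\gamma+\psi_i$. The regressors are $X_i(t)=(X_{1i}',\omega(R_i-t))'$, where $X_{1i}$ may contain $R_i$ and $\omega$ is a known function. Least squares estimation of $\theta_i=Z_i'\gamma$ gives (2.1) with $P=\Pi$.

## 3 Asymptotic analysis

We write $W_i=(A_i,G_i)$, where $G_i$ is standard normal and independent of $A_i$. One should think of $G_i$ as the normal score of the conditional rank of the outcome. The variable $A_i$ is arbitrary and collects covariates and latent variables.

**Assumption 1 (First step).**

(i) $\|P\|\le C$. Each $\psi_j=\psi_j(A_j,G_j)$ is centred and $C$-Lipschitz in $G_j$, and $\|\psi_j\|_p\le C_p$ for every $p<\infty$.

(ii) $\sqrt n\,\hat\vartheta=n^{-1/2}\sum_j\chi_j+o_{\mathbb P}(1)$, where $\chi_j$ is a centred function of $W_j$ and the $|\chi_j|^2$ are uniformly integrable.

For $t\in\mathbb R^r$, put $t_i^0=\theta_i+t$ and $t_i^*=\theta_i+t+P_{ii}\psi_i$. The starred version includes the effect of an observation on its own fitted value.

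**Assumption 2 (Model and smoothness).** There is a fixed compact convex set $\mathcal B\subset\mathbb R^d$ such that the following holds for $\bullet\in\{0,*\}$. The vector $X_i^\bullet(t)=X_i(t_i^\bullet)$ is bounded by $C$. Almost surely, for all $(b,t)\in\mathcal B\times\mathbb R^r$,
$$Y_i(t_i^\bullet)\le X_i^\bullet(t)'b\quad\Longleftrightarrow\quad G_i\le q_i^\bullet(b,t).$$
The functions $X_i^\bullet$ and $q_i^\bullet$ depend on $W_i$ only through $A_i$. Their derivatives of orders one to three are bounded by $C$.

Define the score and its averages at the estimated and the true first step:
$$m_i(b,t,\tau)=X_i(t)\big[\mathbb I\{Y_i(t)\le X_i(t)'b\}-\tau\big],$$
$$M_n(b,u,\tau)=\frac1n\sum_i\mathbb E\,m_i(b,\tilde\theta_i+u,\tau),\qquad M(b,u,\tau)=\frac1n\sum_i\mathbb E\,m_i(b,\theta_i+u,\tau).$$
Integrating out $G_i$ shows that each summand has three bounded derivatives.

**Assumption 3 (Identification).** For $b\in\mathcal B$ and $\tau\in\mathcal T$, the Hessians $\partial_bM_n(b,0,\tau)$ and $\partial_bM(b,0,\tau)$ have eigenvalues at least $1/C$. The functions $M_n(\cdot,0,\tau)$ and $M(\cdot,0,\tau)$ have zeros $\beta_n(\tau)$ and $\beta(\tau)$ in $\mathcal B$, at distance at least $1/C$ from its boundary.

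Thus $\beta(\tau)$ is the structural coefficient, and $\beta_n(\tau)$ is the population coefficient for the variables generated by $\tilde\theta_i$. Put
$$H_n(\tau)=\partial_bM_n(\beta_n(\tau),0,\tau),\qquad D_{ni}(\tau)=\partial_u\mathbb E\,m_i(\beta_n(\tau),\tilde\theta_i+u,\tau)\big|_{u=0},$$
and $D_n=n^{-1}\sum_iD_{ni}$. Define $H$, $D_i$ and $D$ in the same way from $M$, $\beta(\tau)$ and $\theta_i$.

**Assumption 4 (No dominant observation).** For each $\tau$, $\max_j|\sum_iD_{ni}(\tau)P_{ij}|=o(\sqrt n)$.

Assumption 1 allows $k$ to be of order $n$. In Assumption 2, $\Phi(q_i^0)$ is the conditional distribution function of the generated outcome at the fitted quantile, so no normality of the data is implied. When $P=0$, only small $t$ matter: composing with a smooth cutoff in $t$ leaves (2.2) unchanged with probability tending to one.

Assumption 4 is a Lindeberg condition. It holds if $\max_j\sum_i|P_{ij}|=o(\sqrt n)$, and hence if $\max_j\sum_i|P_{ij}|^2\to0$. Section 4 also verifies it for dense designs with $k\asymp n$.

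**Heuristics.** Consider the centred score process
$$\mathbb S(z)=\frac1{\sqrt n}\sum_i\big\{m_i(b,\tilde\theta_i+u,\tau)-\mathbb E\,m_i(b,\tilde\theta_i+u,\tau)\big\},$$
indexed by $z=(b,u,\tau)\in\mathcal Z=\mathcal B\times\{|u|\le1\}\times\mathcal T$. Its terms are discontinuous and dependent. Taking a supremum over first step values would cost an entropy of order $k$, so we keep the first step random.

After centring with respect to $G_i$, the sum is the Gaussian divergence of a Lipschitz vector field. Its moments are then controlled by the Frobenius norm of a Jacobian, in which the first step enters only through the squares $|P_{ij}|^2$. This gives equicontinuity in $z$. Equicontinuity in $u$ lets us average over small shifts, which makes the score smooth. The smoothed score has a matrix of second differences with small operator norm, and this yields normality.

Expectations of suprema below are outer expectations when necessary.

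**Proposition 1.** *Under Assumptions 1 and 2, for every $p\ge2$ and $z,z'\in\mathcal Z$,*
$$\|\mathbb S(z)\|_p\le C_p,\qquad\|\mathbb S(z)-\mathbb S(z')\|_p\le C_p\big(|z-z'|^{1/2}+n^{-1/4}\big). \tag{3.1}$$
*Moreover $\mathbb E\sup_{\mathcal Z}|\mathbb S|\le C$ and, for $\epsilon>0$ and $0<\eta<1/4$,*
$$\mathbb E\sup_{|z-z'|\le\epsilon}|\mathbb S(z)-\mathbb S(z')|\le C_\eta\big(\epsilon^{1/2-\eta}+n^{-1/4+\eta}\big). \tag{3.2}$$

**Proof of Proposition 1**: See Appendix 1.

Define two centred processes,
$$S_n(\tau)=\mathbb S(\beta_n(\tau),0,\tau)+\frac{D_n(\tau)}{\sqrt n}\sum_j\chi_j,$$
$$L_n(\tau)=\frac1{\sqrt n}\sum_j\Big\{m_j(\beta(\tau),\theta_j,\tau)+\Big(\sum_iD_i(\tau)P_{ij}\Big)\psi_j+D(\tau)\chi_j\Big\}.$$
Let $V_n(\tau,\tau')$ be the covariance function of $H_n^{-1}S_n$, and $V_n^0(\tau,\tau')$ that of $H^{-1}L_n$. The terms of $L_n$ are independent, and $V_n^0$ is the classical two-step sandwich formula. Finally, put
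$$\delta=\{(k+1)/n\}^{1/2}.$$

**Proposition 2.** *Under Assumptions 1–3, the following hold uniformly over $\mathcal T$, for every $\eta>0$.*

*(i)*
$$\sqrt n\big(\hat\beta(\tau)-\beta_n(\tau)\big)=-H_n^{-1}(\tau)\big\{\mathbb S(\beta_n(\tau),0,\tau)+D_n(\tau)\sqrt n\,\hat\vartheta\big\}+O_{\mathbb P}(n^{-1/4+\eta}).$$

*(ii)* $|\beta_n(\tau)-\beta(\tau)|\le C(k+\sum_i|P_{ii}|)/n$.

*(iii) $|V_n-V_n^0|\le C\delta^{1/2}$, and*
$$\sqrt n\big(\hat\beta(\tau)-\beta_n(\tau)\big)=-\frac{H^{-1}(\tau)}{\sqrt n}\sum_i\big\{m_i(\beta(\tau),\theta_i,\tau)+D_i(\tau)(\hat\theta_i-\theta_i)\big\}+O_{\mathbb P}(\delta^{1/2-\eta}). \tag{3.3}$$

**Proof of Proposition 2**: See Appendix 1.

When $k\asymp n$, the remainder bound in (3.3) does not tend to zero. Normality then comes from the next result.

**Proposition 3.** *Let Assumptions 1–4 hold. Fix finitely many levels $\tau_l$ and bounded nonrandom vectors $\lambda_{nl}$. Then $F_n=\sum_l\lambda_{nl}'S_n(\tau_l)$ satisfies $\mathbb Ee^{\mathrm iF_n}-e^{-\operatorname{Var}(F_n)/2}\to0$.*

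**Proof of Proposition 3**: See Appendix 1.

**Theorem 1.** *Let Assumptions 1–4 hold.*

*(i) Every subsequence of $(V_n)$ has a uniformly convergent further subsequence. If $V_n\to V$ pointwise, then, with no restriction on $k$,*
$$\sqrt n\big(\hat\beta(\cdot)-\beta_n(\cdot)\big)\rightsquigarrow\mathbb Z\quad\text{in }\ell^\infty(\mathcal T)^d,$$
*where $\mathbb Z$ is a centred Gaussian process with continuous paths and covariance $V$.*

*(ii) If $k=o(n)$, then $V_n$ may be replaced by the classical covariance $V_n^0$.*

*(iii) If $k+\sum_i|P_{ii}|=o(\sqrt n)$, then $\beta_n$ may in addition be replaced by $\beta$.*

**Proof of Theorem 1.** By Proposition 2(i) and Assumption 1(ii), $\sqrt n(\hat\beta-\beta_n)=-H_n^{-1}S_n+o_{\mathbb P}(1)$ uniformly in $\tau$.

The map $M_n(b,0,\tau)$ is Lipschitz in $\tau$ and strongly monotone in $b\in\mathcal B$. Hence $\beta_n$ is $C$-Lipschitz in $\tau$, and so are $H_n^{-1}$ and $D_n$. By Proposition 1, the process $H_n^{-1}S_n$ is therefore asymptotically equicontinuous.

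By (3.1), it is also bounded in $L^2$, with increments at most $C(|\tau-\tau'|^{1/2}+n^{-1/4})$. The Arzelà–Ascoli argument gives the claim about subsequences.

Proposition 3 gives convergence of the finite-dimensional distributions. Part (i) follows from Theorems 1.5.4 and 1.5.7 of van der Vaart and Wellner (1996). Part (ii) follows from Proposition 2(iii), and part (iii) from Proposition 2(ii). $\square$

**Remark 1.** For $P=0$ and identically distributed observations, the variance at level $\tau$ is $H^{-1}\operatorname{Var}(m_1+D\chi_1)H^{-1}$. This is the limit in Theorem 1 of Bhattacharya (2020), up to a sign. The matrix called $D$ there is the negative of ours, so the two cross terms printed there should carry a minus sign. The value $\pi/2-1$ in Proposition 4 provides a check.

**Remark 2.** Assumption 4 cannot be dropped. Take $X_i=1$ and $Y_i(t)=\theta_i+\psi_i-t$, with i.i.d. non-normal errors as in Section 4.1. Let $P_{i1}=n^{-1/2}$ and $P_{ij}=0$ for $j\neq1$. Then $\hat\beta(\tau)$ is a sample quantile minus $\psi_1/\sqrt n$. Its limit is a normal variable minus an independent copy of $\psi_1$, which is not normal.

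## 4 Examples revisited

### 4.1 Many constant slopes

Assume that $|X_i|$ and $|\bar\beta|$ are bounded and that $P_{ii}\le1-1/C$. Assume also that $\sum_iX_iX_i'$ and $\mathbf X'(I-\Pi)\mathbf X$ have eigenvalues at least $n/C$. The second term of $P$ in (2.3) then has bounded rank and norm, and it is Frobenius-orthogonal to $\Pi$. Hence
$$\|P\|\le C,\qquad k=K+O(1),\qquad\sum_i|P_{ii}|\le K+C.$$

Let $\psi_i=Q_i(G_i)$, where $Q_i$ may depend on a latent $A_i$. Assume $1/C\le Q_i'\le C$, that the next two derivatives are bounded, and that $Q_i(0)$ has bounded moments of every order. Normal mixtures with bounded means and scales in $[1/C,C]$ are examples. Assumptions 1 and 2 hold with
$$q_i^*(b,t)=Q_i^{-1}\left(\frac{X_i'(b-\bar\beta)+t}{1-P_{ii}}\right),$$
and $q_i^0$ is obtained by deleting $P_{ii}$.

For Assumption 3, the average expected check loss is at least $|b|/C-C$, and it is at most $C$ at $b=0$. Its minimiser therefore lies in a fixed ball, and we take $\mathcal B$ to be a larger ball. The density of $\psi_i$ is bounded below on compact sets, and $\sum_{j\ne i}P_{ij}\psi_j$ has bounded variance. So on $\mathcal B$ the Hessian dominates a positive multiple of $n^{-1}\sum_iX_iX_i'$. The same argument applies to $M$.

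Assumption 4 holds in each of the following cases.

*Vanishing leverage.* The $j$th row of $\Pi\mathbf X$ has norm at most $C\sqrt{n\Pi_{jj}}$. Thus $\sum_iP_{ij}^2\le C(\Pi_{jj}+1/n)$, and $\max_j\Pi_{jj}\to0$ suffices.

*Panels.* With unit dummies, the columns of $\Pi$ have absolute sum one, and the second term in (2.3) has entries $O(1/n)$. So Theorem 1(i) covers Canay's estimator whenever $NT\to\infty$ and $T\ge2$. The classical covariance applies if $T\to\infty$, however slowly. The centre is within $O(1/T)$ of $\beta$, so $N/T\to0$ suffices for a centred limit.

*Dense proportional designs.* Let $d=1$, and let the errors be i.i.d. with density $f$. Suppose that $\max_{i,j}|\Pi_{ij}-\alpha\mathbb I\{i=j\}|\to0$ for some $\alpha<1$. Here
$$D_{ni}=\frac1{1-\Pi_{ii}}\,\mathbb Ef\left(\frac{\beta_n(\tau)+\sum_{j\ne i}\Pi_{ij}\psi_j}{1-\Pi_{ii}}\right).$$
By Lindeberg's theorem, the inner sums have a common normal limit, uniformly in $i$. Since $f$ is bounded and Lipschitz, $\max_i|D_{ni}-D_{n1}|\to0$. Since $\Pi$ preserves constants, $\sum_iD_{ni}\Pi_{ij}=D_{n1}+o(\sqrt n)$ uniformly in $j$.

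If each $\psi_i$ is symmetric, so is $\psi_i-\sum_jP_{ij}\psi_j$, and therefore $\beta_n(1/2)=\beta(1/2)$ exactly. Two-step median regression is then asymptotically normal about the structural coefficient even when its first step is inconsistent.

### 4.2 A control variable with many instruments

Take $A_i=(X_{1i},\psi_i)$ and assume the following.

- $X_{1i}$ is bounded, and $\omega$ is bounded with three bounded derivatives.
- $\psi_i$ has bounded moments of every order, and $\mathbb E|Y_i|\le C$.
- The conditional distribution function $F_i(\cdot\mid A_i)$ of $Y_i$ has three bounded derivatives, and its density is uniformly bounded below on each compact set.
- The average second moment matrices of $X_i(\theta_i)$ and $X_i(\tilde\theta_i)$ have eigenvalues at least $1/C$.

Put $G_i=\Phi^{-1}(F_i(Y_i\mid A_i))$ and $q_i^\bullet=\Phi^{-1}(F_i(X_i^\bullet(t)'b\mid A_i))$. Then Assumptions 1 and 2 hold, and Assumption 3 follows as in Section 4.1. The reduced form error may be discrete.

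Assumption 4 holds if $\max_j\Pi_{jj}\to0$, or if the instruments are group dummies with arbitrary group sizes. The covariance is classical for $K=o(n)$, and the centre is classical for $K=o(\sqrt n)$.

### 4.3 Sharpness

**Proposition 4.** *In Section 4.1 take $d=1$ and $\psi_i=G_i$. Let all leverages equal $\alpha=k/n\le1-1/C$, and put $\varrho_{ij}=-\Pi_{ij}/(1-\alpha)$ for $i\ne j$.*

*(i) $\beta_n(\tau)=\sqrt{1-\alpha}\,\beta(\tau)$. Hence, for $\tau\ne1/2$, $\sqrt n(\beta_n(\tau)-\beta(\tau))\to0$ if and only if $k=o(\sqrt n)$.*

*(ii) At the median, $V_n^0=\pi/2-1$, whereas*
$$V_n=(1-\alpha)\Big\{\frac\pi2-1+\frac1n\sum_{i\ne j}(\arcsin\varrho_{ij}-\varrho_{ij})\Big\}.$$
*For dummies of equally sized groups, $V_n-V_n^0\to0$ if and only if $k=o(n)$.*

*(iii) For such dummies, suppose $k=o(n)$ and $k\ge n^c$ for some $c>0$. Then the remainder in (3.3) at the median is not $o_{\mathbb P}((k/n)^{1/4})$.*

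The proof is in Appendix 3.

## 5 Conclusion

Asymptotic normality of generated quantile regression does not require an accurate first step. For least squares first steps, the dimension affects the centre from order $\sqrt n$ and the covariance from order $n$, while the Gaussian limit persists throughout. We have not treated large nonlinear first steps, or the estimation of $V_n$ when $k\asymp n$.

## Appendix 1. Proof section

**Notations.** Constants may now depend on $p$ and $\eta$, and vector quantities are treated one coordinate at a time. Let $P^\circ$ be $P$ with its diagonal blocks set to zero, so that $\|P^\circ\|\le2\|P\|$. Put
$$\Delta_i=\sum_jP^\circ_{ij}\psi_j,\qquad\ell_i=\sum_j|P_{ij}|^2,\qquad c_j=\sum_i|P_{ij}|^2.$$
Then $\Delta_i$ is independent of $W_i$. The numbers $\ell_i$ and $c_j$ are bounded by $C$, and each family sums to $k$. Also $n^{-1/2}\le\delta\le C$ and
$$\frac1n\sum_i|P_{ii}|\le\frac1n\sum_i\sqrt{\ell_i}\le\delta.$$

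For independent centred $\xi_j$ and $p\geq2$, the Marcinkiewicz–Zygmund inequality gives $\|\sum_j\xi_j\|_p^2\le C\sum_j\|\xi_j\|_p^2$. Hence, for nonrandom row vectors $e_i$,
$$\|\Delta_i\|_p\le C\sqrt{\ell_i},\qquad\Big\|\sum_ie_i\Delta_i\Big\|_p\le C\Big(\sum_i|e_i|^2\Big)^{1/2}. \tag{A1.1}$$
The same bounds hold with $\tilde\theta_i-\theta_i$ in place of $\Delta_i$.

For $\bullet\in\{0,*\}$, define the following functions of $(b,t,\tau)$:
$$m_i^\bullet=X_i^\bullet[\mathbb I\{G_i\le q_i^\bullet\}-\tau],\qquad\bar m_i^\bullet=X_i^\bullet[\Phi(q_i^\bullet)-\tau],\qquad\mu_i^\bullet=\mathbb E\bar m_i^\bullet.$$
The last two have three bounded derivatives. For families of real functions $h_i(t)$, $a_i(t)$ and $g_i(w,t)$, let
$$\mathbb D(h,a)=\frac1{\sqrt n}\sum_ih_i(\Delta_i)\big[\mathbb I\{G_i\le a_i(\Delta_i)\}-\Phi(a_i(\Delta_i))\big],$$
$$\mathbb G(g)=\frac1{\sqrt n}\sum_i\big[g_i(W_i,\Delta_i)-\mathbb Eg_i(W_i,\Delta_i)\big].$$
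Since $m_i(b,\tilde\theta_i+u,\tau)=m_i^*(b,\Delta_i+u,\tau)$,
$$\mathbb S(b,u,\tau)=\mathbb D\big(X^*(\cdot+u),q^*(b,\cdot+u)\big)+\mathbb G\big(\bar m^*(b,\cdot+u,\tau)\big). \tag{A1.2}$$

The following lemmas hold under Assumption 1(i) for all $p\ge2$. They are proved in Appendix 2. The symbol $\partial$ denotes differentiation in $t$.

**Lemma 1.** *Let $h_i,\tilde h_i,a_i,\tilde a_i$ be $C$-Lipschitz functions of $t$ that depend on the data only through $A_i$, with $|h_i|,|\tilde h_i|\le C$.*

*(i) $\|\mathbb D(h,a)\|_p\le C$.*

*(ii) Suppose the functions are continuously differentiable. Let $\varepsilon_i=|h_i-\tilde h_i|+|a_i-\tilde a_i|$ and $\dot\varepsilon_i=|\partial h_i-\partial\tilde h_i|+|\partial a_i-\partial\tilde a_i|$, evaluated at $\Delta_i$. Then*
$$\|\mathbb D(h,a)-\mathbb D(\tilde h,\tilde a)\|_p^2\le\frac C{\sqrt n}+\frac Cn\sum_i\big(\|\varepsilon_i\|_p+\ell_i\|\dot\varepsilon_i\|_p^2\big).$$

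**Lemma 2.** *Let the first two $t$-derivatives of each $g_i$ be bounded by $\epsilon$, and put $e_i=\mathbb E\,\partial g_i(W_i,0)$. Then*
$$F=\sum_i\{g_i(W_i,\Delta_i)-g_i(W_i,0)-e_i\Delta_i\}$$
*satisfies $\|F-\mathbb EF\|_p\le C\epsilon\sqrt k$.*

**Lemma 3.** *Suppose that $|g_i(w,t)-g_i(w',t)|\le C$ for all $w,w',t$, and that the $t$-derivatives of orders one to four are bounded by $C$. Put $\gamma_j=\sum_i\mathbb E[\partial g_i(W_i,\Delta_i)]P^\circ_{ij}$. If $\max_j|\gamma_j|=o(\sqrt n)$, then $F=\mathbb G(g)$ satisfies $\mathbb Ee^{\mathrm iF}-e^{-\operatorname{Var}(F)/2}\to0$.*

**Proof of Proposition 1.** Suppose that $g_i$ and its first two derivatives are bounded by $\epsilon$. Write $\sum_ig_i(W_i,\Delta_i)$ as the variable $F$ of Lemma 2, plus the independent sum $\sum_ig_i(W_i,0)$, plus $\sum_ie_i\Delta_i$. Since $k\le Cn$, Lemma 2 and (A1.1) give $\|\mathbb G(g)\|_p\le C\epsilon$.

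So the second term of (A1.2) is bounded in $L^p$, with increments at most $C|z-z'|$. Lemma 1 applies to the first term with $\varepsilon_i,\dot\varepsilon_i\le C|z-z'|$. This proves (3.1).

Next fix $z=(b,u,\tau)$ and let $a_i=q_i^*(b,\cdot+u)$. Assumption 2 gives
$$\sup_{|z'-z|\le1/n}|\mathbb S(z')-\mathbb S(z)|\le\frac C{\sqrt n}+\frac C{\sqrt n}\sum_i\mathbb I\{|G_i-a_i(\Delta_i)|\le C/n\}.$$
Almost surely, the last sum divided by $\sqrt n$ equals $\mathbb D(1,a+C/n)-\mathbb D(1,a-C/n)+O(n^{-1/2})$. By Lemma 1(ii), the supremum has $L^p$ norm at most $Cn^{-1/4}$.

Let $\nu=d+r+1$. Choose $2^{-l}$-separated $2^{-l}$-nets of $\mathcal Z$, which have at most $C2^{l\nu}$ points. The maximum of $N$ variables has $L^p$ norm at most $N^{1/p}$ times their largest norm. For $\epsilon\geq1/n$ and $p>4\nu$, chaining from scale $\epsilon$ to scale $1/n$ therefore bounds the $L^p$ norm of the supremum in (3.2) by
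$$C\sum_{l:\,1/(2n)\le2^{-l}\le2\epsilon}2^{l\nu/p}\big(2^{-l/2}+n^{-1/4}\big)+Cn^{\nu/p-1/4}\le C\big(\epsilon^{1/2-\nu/p}+n^{\nu/p-1/4}\big).$$
Taking $p=\nu/\eta$ proves (3.2); smaller $\epsilon$ follow by monotonicity. Since $\mathcal Z$ is bounded and convex, (3.1) and (3.2) also bound $\mathbb E\sup|\mathbb S|$. $\square$

**Proof of Proposition 2-(i).** Write $b=\beta_n(\tau)+v/\sqrt n$. As a function of $v$, the objective (2.2) is convex, with subgradient
$$s(v)=\mathbb S(b,\hat\vartheta,\tau)+\sqrt n\,M_n(b,\hat\vartheta,\tau).$$
Let $v_0(\tau)$ be the leading term in (i). By Proposition 1, $\sup_\tau|v_0|=O_{\mathbb P}(1)$.

With probability tending to one, $\sqrt n|\hat\vartheta|\le\log n$. Apply (3.2) with $\epsilon=2\log n/\sqrt n$, and expand $M_n$ to first order. This gives
$$R_n:=\sup_{\tau,\,|v|\le\log n}|s(v)-H_n(\tau)(v-v_0)|=O_{\mathbb P}(n^{-1/4+\eta}).$$

Hence, with probability tending to one, $(v-v_0)'s(v)>0$ for all $\tau$ and all $v$ on the sphere $|v-v_0|=CR_n+1/n$. By convexity, the objective increases strictly along every ray from $v_0$ beyond this sphere. So every minimiser lies in the enclosed ball. $\square$

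**Proof of Proposition 2-(ii).** We have $m_i^*(b,t,\tau)=m_i^0(b,t+P_{ii}\psi_i,\tau)$. The indicators in $m_i^*$ and $m_i^0$ can therefore differ only if
$$|G_i-q_i^0(b,t)|\le C|P_{ii}|\big(|\psi_i(A_i,0)|+|G_i|\big).$$
Split according to $l\le|G_i|<l+1$. Given $A_i$, this event has probability at most
$$C|P_{ii}|\sum_{l\ge0}\phi(l)\big(|\psi_i(A_i,0)|+l+1\big).$$
Since $\mathbb E|\psi_i(A_i,0)|\le C$ and $X_i^0$ is Lipschitz, uniformly in $(b,t,\tau)$,
$$\mathbb E|m_i^*-m_i^0|\le C|P_{ii}|. \tag{A1.3}$$

Since $\mathbb E\Delta_i=0$, Taylor's formula gives $|\mathbb E\mu_i^*(b,\Delta_i+u,\tau)-\mu_i^*(b,u,\tau)|\le C\ell_i$. Thus
$$\sup|M_n-M|\le\frac Cn\Big(k+\sum_i|P_{ii}|\Big)\le C\delta. \tag{A1.4}$$
Strong monotonicity of $M$ on $\mathcal B$ proves (ii). $\square$

**Proof of Proposition 2-(iii).** We use an elementary interpolation bound. Suppose a function is bounded by $\epsilon\le C$ on a ball of fixed radius and has bounded second derivatives there. Then its derivative at the centre is at most $C\sqrt\epsilon$, as a difference quotient with step of order $\sqrt\epsilon$ shows. With (A1.3), (A1.4) and part (ii), this gives
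$$|\partial\mu_i^*-\partial\mu_i^0|\le C|P_{ii}|^{1/2},\qquad|H_n-H|+|D_n-D|\le C\delta^{1/2}. \tag{A1.5}$$

Evaluate all functions at $(b,0,\tau)$ and define
$$\mathbb L(b,\tau)=\frac1{\sqrt n}\sum_i\big\{m_i^0-\mu_i^0+\partial\mu_i^0\,(\tilde\theta_i-\theta_i)\big\}.$$
We claim that
$$\|\mathbb S(b,0,\tau)-\mathbb L(b,\tau)\|_p\le C\delta^{1/2}. \tag{A1.6}$$

In the first term of (A1.2), replace $X_i^*$ and $q_i^*$ by their values at $t=0$. Lemma 1(ii) applies with $\varepsilon_i\le C|\Delta_i|$ and $\dot\varepsilon_i\le C$, so the error is at most $C\delta^{1/2}$ in $L^p$. Lemma 2 linearises the second term with error at most $C\delta$. Up to these errors, $\mathbb S(b,0,\tau)$ equals
$$\frac1{\sqrt n}\sum_i\{m_i^*-\mu_i^*+\partial\mu_i^*\,\Delta_i\}.$$
Three replacements turn this into $\mathbb L$.

1. Replacing $m_i^*-\mu_i^*$ by $m_i^0-\mu_i^0$ costs $C(\delta^{1/2}+n^{-1/2})$, by (A1.3) and Bernstein's inequality.
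2. Replacing $\partial\mu_i^*$ by $\partial\mu_i^0$ costs $C\delta^{1/2}$, by (A1.1) and (A1.5).
3. Adding $n^{-1/2}\sum_i\partial\mu_i^0P_{ii}\psi_i$ costs $C\delta$.

This proves (A1.6).

The process $\mathbb L$ also satisfies the bounds of Proposition 1. For its first part, apply that proposition with $P=0$. Its linear part has continuous paths and, by (A1.1), Lipschitz increments in every $L^p$, so ordinary chaining applies.

Use (A1.6) on a $\delta$-net with $p$ large, and use (3.2) between net points. This gives
$$\sup_{b,\tau}|\mathbb S(b,0,\tau)-\mathbb L(b,\tau)|=O_{\mathbb P}(\delta^{1/2-\eta}).$$
Moving $b$ from $\beta_n(\tau)$ to $\beta(\tau)$ costs the same order, by (3.2). Substituting into part (i) and using (A1.5) proves (3.3).

Finally, (3.1), (A1.5) and (A1.6) give $\|H_n^{-1}S_n-H^{-1}L_n\|_2\le C\delta^{1/2}$ at every $\tau$. Both terms are bounded in $L^2$, so $|V_n-V_n^0|\le C\delta^{1/2}$. $\square$

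**Proof of Proposition 3.** Write $F_n=\mathbb G(g)+n^{-1/2}\sum_i\xi_i$, where
$$g_i(W_i,t)=\sum_l\lambda_{nl}'m_i^*(\beta_n(\tau_l),t,\tau_l),\qquad\xi_i=\sum_l\lambda_{nl}'D_n(\tau_l)\chi_i.$$
Let $\kappa$ be a smooth probability density supported in the unit ball of $\mathbb R^r$. For $0<\epsilon<1$, put
$$\tilde g_i(w,t)=\int g_i(w,t+\epsilon u)\kappa(u)\,du.$$
Because $g_i$ is bounded, the first four $t$-derivatives of $\tilde g_i$ are bounded by a constant $C_\epsilon$.

The function $u\mapsto\mathbb Eg_i(W_i,\Delta_i+u)$ has bounded second derivatives. Its derivative at zero is $e_i=\sum_l\lambda_{nl}'D_{ni}(\tau_l)$. Hence $\tilde e_i=\mathbb E\,\partial\tilde g_i(W_i,\Delta_i)$ satisfies $|\tilde e_i-e_i|\le C\epsilon$. Define
$$g_i^\epsilon(W_i,t)=\tilde g_i(W_i,t)+(e_i-\tilde e_i)t+\xi_i\mathbb I\{|\xi_i|\le1/\epsilon\}.$$
Then $\mathbb E\,\partial g_i^\epsilon(W_i,\Delta_i)=e_i$. By Assumption 4, Lemma 3 applies to $g^\epsilon$ for each fixed $\epsilon$.

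The variable $\mathbb G(\tilde g)$ is the $\kappa$-average of $\sum_l\lambda_{nl}'\mathbb S(\beta_n(\tau_l),\epsilon u,\tau_l)$. So (3.1) and (A1.1) give
$$\|F_n-\mathbb G(g^\epsilon)\|_2\le C(\epsilon^{1/2}+n^{-1/4})+\sup_{n,i}\|\xi_i\mathbb I\{|\xi_i|>1/\epsilon\}\|_2.$$
Since $\|F_n\|_2\le C$, this controls the differences of both the characteristic functions and the variances. Let $n\to\infty$ and then $\epsilon\to0$. $\square$

## Appendix 2. Proofs of the intermediary lemmas

We use two published inequalities. In both, $p\ge2$ and the constant does not depend on $n$.

*Meyer's inequality* (Nualart, 2006, Proposition 1.5.4). If $G$ is standard normal in $\mathbb R^n$ and $v:\mathbb R^n\to\mathbb R^n$ is Lipschitz, then
$$\Big\|\sum_i\{G_iv_i(G)-\partial_iv_i(G)\}\Big\|_p\le C_p\Big\|\Big(\sum_iv_i(G)^2+\sum_{i,j}(\partial_jv_i(G))^2\Big)^{1/2}\Big\|_p. \tag{A2.1}$$

*The moment form of the Efron–Stein inequality* (Boucheron, Bousquet, Lugosi and Massart, 2005, Theorem 2, with Jensen's inequality). Let $F$ be a function of independent variables, and let $F^{(j)}$ be obtained by replacing the $j$th by an independent copy. Then
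$$\|F-\mathbb EF\|_p\le C_p\Big\|\Big(\sum_j(F^{(j)}-F)^2\Big)^{1/2}\Big\|_p. \tag{A2.2}$$

Below, $W'$ is an independent copy of $W=(W_1,\dots,W_n)$, and $\zeta_j=\psi_j(W_j')-\psi_j(W_j)$.

**Proof of Lemma 1.** Consider Stein's function
$$f(x,a)=\frac{\Phi(x\wedge a)-\Phi(x)\Phi(a)}{\phi(x)}.$$
For $x\ne a$, its partial derivatives are
$$f_x=xf+\mathbb I\{x\le a\}-\Phi(a),\qquad f_a=\frac{\phi(a)}{\phi(x)}\big[\mathbb I\{a<x\}-\Phi(x)\big].$$
One has $|f|,|f_x|\le1$ (Chen, Goldstein and Shao, 2011, Lemma 2.3).

We also have $|f_a|\le1$ and $|f_{aa}|=|af_a|\le C(1+|x|)$. By symmetry it suffices to check this for $a<x$. If $x\ge0$, use $(1-\Phi(x))/\phi(x)\le\sqrt{\pi/2}$. If $x<0$, use $|a|>|x|$ and the fact that $y\phi(y)$ decreases for $y\ge1$.

The function $f$ is continuous, and $f_x$ and $f_a$ have jumps of size one at $a=x$. Thus $f$ is Lipschitz, and each $\mathsf f\in\{f,f_x,f_a\}$, being bounded, satisfies
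$$|\mathsf f(x,a)-\mathsf f(x,\tilde a)|^2\le C\,\mathbb I\{x\text{ lies between }a\text{ and }\tilde a\}+C(1+|x|)|a-\tilde a|. \tag{A2.3}$$

Condition on $A_1,\dots,A_n$ and put $v_i=h_i(\Delta_i)f(G_i,a_i(\Delta_i))$. This is a Lipschitz function of $G$. Since $\Delta_i$ does not involve $G_i$, almost surely $G_i\ne a_i(\Delta_i)$, and
$$\sqrt n\,\mathbb D(h,a)=\sum_i(\partial_iv_i-G_iv_i).$$
We have $|v_i|,|\partial_iv_i|\le C$, and $|\partial_jv_i|\le C|P_{ij}|$ for $j\ne i$. The right side of (A2.1) is at most $C\sqrt{n+k}\le C\sqrt n$. This proves (i).

For (ii), define $\tilde v$ from $(\tilde h,\tilde a)$ in the same way. For $j\ne i$, almost everywhere,
$$\partial_jv_i=(f\,\partial h_i+h_if_a\,\partial a_i)P_{ij}\,\frac{\partial\psi_j}{\partial G_j}.$$
Let $I_i$ indicate that $G_i$ lies between $a_i(\Delta_i)$ and $\tilde a_i(\Delta_i)$. By (A2.3) and $\ell_i\le C$,
$$(v_i-\tilde v_i)^2+\sum_j(\partial_jv_i-\partial_j\tilde v_i)^2\le C\big\{I_i+(1+|G_i|)\varepsilon_i+\ell_i\dot\varepsilon_i^2\big\}.$$
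Apply (A2.1) to $v-\tilde v$, integrate over the $A_i$, and use Minkowski's and Hölder's inequalities. This gives
$$\|\mathbb D(h,a)-\mathbb D(\tilde h,\tilde a)\|_p^2\le C\Big\|\frac1n\sum_iI_i\Big\|_p+\frac Cn\sum_i\big(\|\varepsilon_i\|_p+\ell_i\|\dot\varepsilon_i\|_p^2\big).$$

Finally, almost surely,
$$\frac1n\sum_iI_i\le\frac1n\sum_i\varepsilon_i+\frac{\mathbb D(1,a\vee\tilde a)-\mathbb D(1,a\wedge\tilde a)}{\sqrt n}.$$
By part (i), the last term has $L^p$ norm at most $C/\sqrt n$. $\square$

**Proof of Lemma 2.** By scaling take $\epsilon=1$. It suffices to treat $p=2m$ with $m$ an integer. Taylor's formula gives
$$|F^{(j)}-F|\le C|\Delta_j|+|B_j||\zeta_j|+Cc_j|\zeta_j|^2,\qquad B_j=\sum_i\{\partial g_i(W_i,\Delta_i)-e_i\}P^\circ_{ij}.$$
By (A1.1) and $\sum_jc_j^2\le Ck$, the first and third terms contribute at most $C\sqrt k$ to (A2.2).

Split $B_j$ by adding and subtracting $\partial g_i(W_i,0)$. The first part has Euclidean norm over $j$ at most $C\|P^\circ\|(\sum_i|\Delta_i|^2)^{1/2}$. For each $j$, the second part is an independent centred sum with $L^p$ norm at most $C\sqrt{c_j}$. Thus $\bar B_j=|B_j|+\sqrt{c_j}$ satisfies
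$$\mathbb E\Big(\sum_j\bar B_j^2\Big)^m\le Ck^m. \tag{A2.4}$$

It remains to insert the factors $|\zeta_j|^2$. By Cauchy–Schwarz, $\sum_i|P_{il}||P_{ij}|\le C\sqrt{c_j}$, and also $|P_{lj}|\le\sqrt{c_j}$. So replacing $W_l$ by any value $w_l$ changes $B_j$ by at most
$$C\sqrt{c_j}\,\big(1+|\psi_l(W_l)|+|\psi_l(w_l)|\big).$$

Fix $j_1,\dots,j_m$ and let $J$ be the set of these indices. Put $\Xi=\prod_a\bar B_{j_a}^2$ and $\Lambda_J=1+\sum_{l\in J}|\psi_l|$. Let $w_J$ be any value of $W_J$ at which $\Lambda_J\le2\mathbb E\Lambda_J$. The last bound shows that
$$\Xi(W)\le C\Lambda_J(W)^{2m}\,\Xi(W_{-J},w_J).$$
Such $w_J$ have probability at least $1/2$. Averaging over them gives $\Xi\le C\Lambda_J^{2m}\mathbb E[\Xi\mid W_{-J}]$.

The variables $\Lambda_J$ and $\zeta_{j_a}$ are independent of $W_{-J}$ and have bounded moments. Hence $\mathbb E[\Xi\prod_a|\zeta_{j_a}|^2]\le C\,\mathbb E\Xi$. Summing over $j_1,\dots,j_m$ and using (A2.4) gives $\mathbb E(\sum_j|B_j|^2|\zeta_j|^2)^m\le Ck^m$. Now (A2.2) proves the lemma. $\square$

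**Proof of Lemma 3.** Regard $F$ as a function of a configuration $w=(w_1,\dots,w_n)$. Write $w^{j\to x}$ for $w$ with its $j$th entry replaced by that of $x$. Let $\Lambda$ be one plus the largest $|\psi_j|$ over all $j$ and all configurations in use. In Steps 2 and 3 these are a bounded number of copies of $W$, so $\mathbb E\Lambda^p=o(n^\eta)$ for all $p$ and $\eta>0$.

***Step 1. Deterministic bounds on differences.*** Fix configurations $w,x,y$. Define a matrix $N$ with zero diagonal by
$$N_{lj}=F(w^{l\to y,\,j\to x})-F(w^{l\to y})-F(w^{j\to x})+F(w),\qquad l\ne j.$$
We show that
$$\sum_j\{F(w^{j\to x})-F(w)\}^2\le C\Lambda^4,\qquad\|N\|\le C\Lambda^4n^{-1/2}. \tag{A2.5}$$

Evaluate $\Delta_i$ at $w$. Put $E_{ij}=P^\circ_{ij}\{\psi_j(x_j)-\psi_j(w_j)\}$, and define $\tilde E_{il}$ in the same way from $y$. Both matrices have operator norm at most $C\Lambda$. If real functions $h_i$ have bounded first and second derivatives, then
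$$\big\|\big(h_i(\Delta_i+E_{ij})-h_i(\Delta_i)\big)_{i,j}\big\|\le C\Lambda^2. \tag{A2.6}$$
Indeed, the linear Taylor term is a bounded block diagonal matrix times $E$. The remainder is dominated entrywise by $C\Lambda^2R$, where $R_{ij}=|P_{ij}|^2$. The matrix $R$ has bounded row and column sums, so $\|R\|\le C$.

Now $\sqrt n\{F(w^{j\to x})-F(w)\}$ is a bounded term plus the $j$th column sum of the matrix in (A2.6), with $h_i=g_i(w_i,\cdot)$. This proves the first bound in (A2.5).

For the second bound, consider the summands of $\sqrt nN_{lj}$. The summand $i=l$ is the $(l,j)$ entry of a matrix of the form (A2.6), with $h_l=g_l(y_l,\cdot)-g_l(w_l,\cdot)$. The summand $i=j$ gives the transpose of such a matrix.

For the other summands, apply to $h=g_i(w_i,\Delta_i+\cdot)$ the expansion
$$\begin{aligned}h(e+\tilde e)-h(e)-h(\tilde e)+h(0)={}&\{\partial h(\tilde e)-\partial h(0)\}e+\{\partial h(e)-\partial h(0)\}\tilde e\\&-e'\partial^2h(0)\tilde e+O(|e|^2|\tilde e|^2).\end{aligned}$$
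To verify it, write the left side as $\int_0^1\!\int_0^1e'\partial^2h(se+t\tilde e)\tilde e\,ds\,dt$ and use
$$\partial^2h(se+t\tilde e)=\partial^2h(se)+\partial^2h(t\tilde e)-\partial^2h(0)+O(|e||\tilde e|).$$

Take $e=E_{ij}$ and $\tilde e=\tilde E_{il}$. All terms vanish when $i\in\{j,l\}$, so we may sum over every $i$. The first two terms give products of a matrix of the form (A2.6) with a coordinate of $E$ or $\tilde E$, so they have norm at most $C\Lambda^3$. The third has norm at most $C\Lambda^2$. The remainder is dominated entrywise by $C\Lambda^4R'R$. Deleting the diagonal at most doubles an operator norm. This proves (A2.5).

***Step 2. No single coordinate matters.*** Put $\nabla_jF(w)=F(w^{j\to W})-F(w^{j\to W'})$ and $a_j=\nabla_jF(W)$. Taylor's formula gives
$$\sqrt n|a_j|\le C+|B_j||\zeta_j|+C|\zeta_j|^2,\qquad B_j=\sum_i\partial g_i(W_i,\Delta_i)P^\circ_{ij}.$$
Here $\mathbb EB_j=\gamma_j$ and $\sum_j|\gamma_j|^2\le Cn$.

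Take $w=W$ and $x=W'$ in Step 1. Resampling $W_l$ changes $B_j$ by
$$O(|P_{lj}|)+\sum_i\{\partial g_i(W_i,\Delta_i+E_{il})-\partial g_i(W_i,\Delta_i)\}P^\circ_{ij}.$$
By (A2.6) and $c_j\le C$, these changes have Euclidean norm over $l$ at most $C\Lambda^2$. So (A2.2) gives $\max_j\|B_j-\gamma_j\|_8=o(n^\eta)$ for every $\eta>0$. For $p\in\{3,4\}$ it follows that
$$\sum_j\mathbb E|a_j|^p\le C\Big(\max_j|\gamma_j|/\sqrt n\Big)^{p-2}+o(1)\to0. \tag{A2.7}$$

***Step 3. Normal approximation.*** Let $W''$ be a third independent copy of $W$. For $s\in[0,1]$, use independent coins to set $W_j^s=W_j$ with probability $s$, and $W_j^s=W_j''$ otherwise. For square integrable $\Psi=\Psi(W)$,
$$\mathbb E[F\Psi]=\frac12\int_0^1\sum_j\mathbb E\big[\nabla_j\Psi(W)\,\nabla_jF(W^s)\big]ds. \tag{A2.8}$$
To check this, expand $F$ and $\Psi$ into Hoeffding components $F_J$ and $\Psi_J$. The $j$th expectation equals $2\sum_{J\ni j}s^{|J|-1}\mathbb E[F_J\Psi_J]$. Summing over $j$ and integrating gives (A2.8), because $\mathbb EF=0$.

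Put $\tilde a_j=\nabla_jF(W^s)$, which has the same law as $a_j$, and let $U_s=\sum_ja_j\tilde a_j$. Taking $\Psi=F$ shows that $\sigma^2:=\operatorname{Var}F=\frac12\int_0^1\mathbb EU_s\,ds$.

We bound $\operatorname{Var}U_s$ by the Efron–Stein inequality, resampling $W_l,W_l',W_l''$ and the $l$th coin together. For $j\ne l$, this changes $a_j$ by $\mathsf N_{lj}$ and $\tilde a_j$ by $\tilde{\mathsf N}_{lj}$. Each of $\mathsf N$ and $\tilde{\mathsf N}$ is a difference of two matrices covered by (A2.5). Apart from the change in the term $a_l\tilde a_l$, the change in $U_s$ is
$$(\mathsf N\tilde a)_l+(\tilde{\mathsf N}a)_l+\sum_j\mathsf N_{lj}\tilde{\mathsf N}_{lj}.$$
By (A2.5), $|a|,|\tilde a|\le C\Lambda^2$, and the last sum is at most $C\Lambda^8/n$ in absolute value. The squares of these changes therefore sum over $l$ to at most $C\Lambda^{16}/n$. With (A2.7),
$$\sup_s\operatorname{Var}U_s\le C\sum_l\mathbb Ea_l^4+\frac Cn\mathbb E\Lambda^{16}\to0. \tag{A2.9}$$

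Finally, let $\varphi(x)=\mathbb Ee^{\mathrm ixF}$ for $0\le x\le1$. For $\Psi=e^{\mathrm ixF}$ we have $|\nabla_j\Psi(W)-\mathrm ix\Psi a_j|\le a_j^2$. So (A2.7)–(A2.9) give
$$\varphi'(x)=-x\sigma^2\varphi(x)+o(1),$$
uniformly in $x$. Solving this equation with $\varphi(0)=1$ yields $\varphi(1)-e^{-\sigma^2/2}\to0$. $\square$

## Appendix 3. Proof of Proposition 4

The residuals $(I-\Pi)G$ are jointly normal with variances $1-\alpha$ and correlations $\varrho_{ij}$. Since $\beta(\tau)=\Phi^{-1}(\tau)$, part (i) follows.

At the median, $H=(2\pi)^{-1/2}$ and $H_n=H/\sqrt{1-\alpha}$. Also
$$H^{-1}L_n=\frac1{\sqrt n}\sum_j\Big\{\sqrt{2\pi}\big(\mathbb I\{G_j\le0\}-\tfrac12\big)+G_j\Big\},$$
which has variance $\pi/2-1$.

By Sheppard's formula, the indicators of negativity of two centred jointly normal variables with correlation $\varrho$ have covariance $\arcsin(\varrho)/(2\pi)$. Since $\Pi$ preserves constants, $\sum_{j\ne i}\varrho_{ij}=-1$. These two facts give the formula for $V_n$.

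For group dummies $\varrho_{ij}\le0$, so $V_n\le(1-\alpha)V_n^0$. Hence $V_n-V_n^0\to0$ forces $\alpha\to0$. The converse is Proposition 2(iii). This proves (ii).

For (iii), the groups have size $1/\alpha$, and the residuals are independent of $\sum_jG_j$. Sheppard's formula gives
$$\operatorname{Cov}(H_n^{-1}S_n,H^{-1}L_n)=\sqrt{1-\alpha}\,\Big\{\arcsin\sqrt{1-\alpha}-\Big(\frac1\alpha-1\Big)\arcsin\frac\alpha{\sqrt{1-\alpha}}\Big\}.$$
This equals $\pi/2-1-\sqrt\alpha+O(\alpha)$, while $V_n=\pi/2-1+O(\alpha)$. So $H_n^{-1}S_n-H^{-1}L_n$ has second moment $2\sqrt\alpha+O(\alpha)$. Its fourth moment is $O(\alpha)$, by (3.1), (A1.5) and (A1.6).

By the Paley–Zygmund inequality, its absolute value exceeds $\alpha^{1/4}$ with probability bounded away from zero. The remainder in Proposition 2(i) is $o_{\mathbb P}(\alpha^{1/4})$ because $k\ge n^c$. This proves (iii). $\square$
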